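# Transfer Meta-Learning with a Fixed Number of Shots: The Minimax Price of Meta-Environment Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *transfer meta-learning*, an inductive bias acquired in a source task environment is deployed in a different target environment. This paper asks how much excess risk the shift forces on the best possible learner when the test task supplies exactly $M$ samples. If the KL divergence between the task distributions is at most $\Delta$, the chain rule bounds the excess log-loss by $\Delta/M$ on average over sample sizes. We show that the price at a given sample size can be much larger. For tasks on $k$ letters, it equals
$$\min\Big\{\Delta,\ \log\Big(1+\frac{\min\{k,\Delta\sqrt k\}}{M}\Big)\Big\}$$
up to universal constants, for all $k\ge2$, $M\ge1$ and $\Delta\ge1$. This order persists even if the meta-learner observes a number of target tasks exponential in $\min\{k,M\}$. We also prove upper and lower bounds for arbitrary task families, the former through an explicit learner. For smooth densities, which can be learned from scratch at a rate $r_M$, the two bounds match and give the price $\min\{r_M,\Delta\sqrt{r_M/M}\}$.

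## I. Introduction

A learner that sees only a few samples from a task depends on what it knew about the task beforehand. Meta-learning obtains this knowledge from other tasks drawn from a common task environment [2]. Jose, Simeone and Durisi [1] introduced *transfer meta-learning*, in which the source task distribution $P_T$ differs from the target task distribution $P'_T$, while the per-task data distributions $P_{Z|T}$ are shared. They measure this *meta-environment shift* in two ways: by the KL divergence between the laws $P_{Z^M}$ and $P'_{Z^M}$ of a data set of $M$ samples, and by the log-likelihood ratio of the task distributions.

Their excess risk bound concerns one meta-learner, and it involves the data-level divergence, which never decreases with $M$. It does not say how much of the loss is unavoidable. We therefore ask the following question. *If the source environment has been learned perfectly, and $D(P'_T\|P_T)\le\Delta$, how close can one come to the best $M$-shot learner for the target?*

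The two levels at which shift is measured suggest an answer. Under log-loss, the predictor that is optimal for the source has excess risk
$$D(P'_{Z^{M+1}}\|P_{Z^{M+1}})-D(P'_{Z^M}\|P_{Z^M})\tag{1}$$
on the target. These increments sum to at most $\Delta$, so the first $M$ of them average at most $\Delta/M$. One might thus expect a price of order $\Delta/M$, whatever the complexity of the tasks.

We show that this expectation is wrong, and we determine the true order. For instance, take tasks on $k$ letters, $\Delta=1$ and $M=k^{3/4}$. Learning from scratch has a risk of order $\log k$, and the chain rule suggests $k^{-3/4}$. The minimax price has order $k^{-1/4}$.

### A. Related Work

Information-theoretic generalization bounds for meta-learning have been sharpened in [3]–[5], and environment shift is studied in [1], [6]. These works mainly control the difference between training and test losses. Ma, Wang and Samworth [7] prove that a pretrained predictor retains optimal nonparametric rates over a $\chi^2$ ball of task distributions. Their benchmark is the true task. Ours is the best $M$-shot learner for the target, which isolates the effect of the shift and permits faster rates.

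The chain rule behind (1) is the standard tool for cumulative log-loss [8], including in meta-learning [9]. Verdú [10] gives its counterpart for mismatched estimation in Gaussian noise. At a single sample size, Fogel and Feder [11] express the minimax log-loss regret as a conditional capacity. Regret–Hellinger inequalities [12], [13] treat nearby priors in the Gaussian location model. For arbitrary environments on $k$ letters and a given $M$, the best upper bound that we know of is $\min\{\Delta,\log(1+k/M)\}$, which combines (1) with learning from scratch.

Our upper bounds use *sample amplification*, introduced by Axelrod, Garg, Sharan and Valiant [14]. Hiding a synthetic sample by shuffling is their idea, and its analysis through a $\chi^2$ estimation risk is due to [15]. Another use of amplification in estimation appears in [16]. Our learner is built from an excessive majorant, a standard construction in potential theory, which plays a role similar to superharmonicity in Stein's work [17]. Our lower bounds adapt the nested random codes of the wiretap channel [18] and their analysis through channel dispersion [19].

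### B. Main Contributions

1. For an arbitrary task family, we construct a learner with excess risk at most $\eta(\Delta+5)/2$, where $\eta$ measures how well one synthetic sample can be hidden among $M$ real ones. The learner needs neither target data nor the value of $\Delta$.
2. We prove a lower bound for arbitrary task families in terms of a learning curve and the variance of an information density.
3. We determine the minimax price on finite alphabets up to universal constants, for all $k$, $M$ and $\Delta\ge1$. When the price diverges, we also obtain its leading constant.
4. We determine its order for binary prediction with quadratic loss and for Hölder densities. For classification, we determine exactly when it vanishes.

### C. Notation

Logarithms are natural, and all spaces are standard Borel. The letters $c,C$ denote positive constants, which are universal except in the results on smooth densities. We write $x\asymp y$ for $cy\le x\le Cy$. A subscript $+$ or $-$ denotes the positive or negative part of a number or signed measure. The image of a measure $\mu$ under a Markov kernel $\mathsf S$ is $\mu\mathsf S$. Total variation distance, denoted $\mathrm{TV}$, takes values in $[0,1]$. Throughout, $n=M+1$.

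## II. Problem Formulation

### A. Transfer Meta-Learning

A task $\tau\in\mathcal T$ specifies a distribution $P_{Z|\tau}$ on $\mathcal Z$. Given a task distribution $P_T$, we write $P_{Z^m}$ for the law of $m$ samples that are i.i.d. given $T\sim P_T$. Primes refer to the target environment, and $\mathbb E'$ is the expectation with $T\sim P'_T$.

A base learner maps $z^M$ to a distribution $W(\cdot|z^M)$ for the test sample $Z_n$, and it is scored by log-loss. The best base learner for the target is $P'_{Z_n|Z^M}$. When all base learners are allowed, the *transfer excess meta-risk* of [1] is therefore
$$\mathcal E(W|P'_T)=\mathbb E'\big[D\big(P'_{Z_n|Z^M}\,\big\|\,W(\cdot|Z^M)\big)\big].$$
It is at most the risk $\mathbb E'[D(P_{Z|T}\|W(\cdot|Z^M))]$ relative to the true task. If a random variable $\Theta$ selects the target, then
$$\min_W\ \mathbb E_\Theta\big[\mathcal E(W|P_{T|\Theta})\big]=I(\Theta;Z_n|Z^M).\tag{2}$$

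### B. The Price of Meta-Environment Shift

**Definition II.1.** The *price of a shift of size $\Delta$* is
$$\mathcal R_{N'}(M,\Delta)=\sup_{P_T}\ \inf_W\ \sup_{P'_T:\,D(P'_T\|P_T)\le\Delta}\mathbb E\big[\mathcal E(W|P'_T)\big],$$
where $W$ may depend on $P_T$, on $\Delta$, and on $N'$ independent tasks drawn from $P'_T$. The expectation is over these tasks.

Clearly $\mathcal R_{N'}\le\mathcal R_0$. Since the source and the $N'$ target tasks are revealed exactly, our lower bounds apply to any amount of data from them. Our upper bounds use only $P_{Z^n}$, the law of $M$ training samples and one test sample from a source task.

*Remark II.1.* The divergence in [1] is taken in the opposite direction, in which even a constant shift gives no protection. Let the source consist of one task that always emits a reserved letter. Let the target mix this task equally with an unknown task on the other $k-1$ letters. Then $D(P_{Z^M}\|P'_{Z^M})=D(P_T\|P'_T)=\log2$. The best target learner identifies the task from one sample. Without target data, any learner thus pays, in the worst case, at least half the minimax risk of learning from scratch on $k-1$ letters.

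## III. Upper Bounds on the Price of Shift

In this section, we define the learner, state the exponential inequalities that it satisfies, and derive two bounds on its excess meta-risk.

### A. Assumptions and Exponential Inequalities

A *resampling rule* is a kernel $A(\cdot|z^M)$ that produces a synthetic sample $\tilde Z$. It defines a kernel $\mathsf S$ on $\mathcal Z^n$, which replaces the last entry by $\tilde Z$ and then permutes the $n$ entries uniformly at random.

**Assumption III.1.** For some $\eta>0$ and all $\tau\in\mathcal T$, we have $\chi^2(P^n_{Z|\tau}\mathsf S\,\|\,P^n_{Z|\tau})\le\eta^2$.

The next lemma gives two ways to meet this assumption. Part (a) is the shuffling argument of [15], and part (b) is a $\chi^2$ version of the bound in [14].

**Lemma III.1.**

(a) Suppose that an estimator $\hat P$ based on $\lceil M/2\rceil$ samples has $\mathbb E[\chi^2(\hat P\|P_{Z|\tau})]\le r$ for all $\tau$. Drawing $\tilde Z$ from $\hat P$ gives $\eta=\sqrt{2r/M}$.

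(b) Suppose that every task is supported on at most $k$ points. Taking $\tilde Z$ to be a uniformly chosen entry of $Z^M$ gives $\eta=\sqrt{2k}/M$.

Let $u=P_{Z^n}$, $\lambda=\min\{\eta,1\}$ and $\rho=1/(1+\lambda)$. Define the exchangeable finite measure
$$q=\sum_{j\ge0}\rho^j\,(u-\rho\,u\mathsf S)_+\,\mathsf S^j.\tag{3}$$
The *resampling-regularized learner* $W_q$ is the conditional distribution, under $q$, of the last entry given the first $M$.

Fix a target with $D(P'_T\|P_T)\le\Delta<\infty$, and let $q_M$ be the marginal of $q$ on the first $M$ entries. We will see that $q\ge u$, so we may define
$$\jmath=\log\frac{dP'_T}{dP_T}(T),\qquad f_n=\log\frac{dP'_{Z^n}}{dq},\qquad f_M=\log\frac{dP'_{Z^M}}{dq_M}.$$
We take $f_n$ to be symmetric in its arguments. Unless indicated otherwise, $f_n$ and $f_M$ are evaluated at $Z^n$ and $Z^M$. The increments caused by a real and by a synthetic sample are
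$$\ell=f_n(Z^n)-f_M(Z^M),\qquad \tilde\ell=f_n(Z^M,\tilde Z)-f_M(Z^M).$$

**Lemma III.2.** Under Assumption III.1, for $f\in\{f_M,f_n\}$,
$$\mathbb E'[e^{f-\jmath}]\le1,\qquad \mathbb E'[e^{-f}]\le2,\qquad \mathbb E'[e^{\tilde\ell}]\le1+\lambda.\tag{4}$$

The last inequality is the purpose of (3): a synthetic sample gives almost no evidence for the target against $q$, whatever the target is. The first two confine $f$, up to exponential tails, to the interval $[0,\jmath_+]$. Since this interval depends only on the task, $f$ cannot correlate strongly with sampling noise.

**Lemma III.3.** Let $G$ be a function of $(T,Z^n)$ with $\mathbb E[G|T]=0$ and $\mathbb E[G^2|T]\le\sigma^2$. Under Assumption III.1, for $f\in\{f_M,f_n\}$,
$$|\mathbb E'[Gf]|\le\sigma(\Delta+3)/2.$$

The three lemmas are proved in Appendix A.

### B. Bounds on the Transfer Excess Meta-Risk

**Theorem III.1.** Under Assumption III.1, for every $\Delta\ge0$ and all environments with $D(P'_T\|P_T)\le\Delta$,
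$$\mathcal E(W_q|P'_T)\le\min\Big\{\frac{\eta(\Delta+5)}2,\ \Delta+\log2\Big\}.$$

*Proof:* See Appendix B. ∎

With Lemma III.1(a), the first bound has order $(\Delta+1)\sqrt{r/M}$. For a constant shift, this is the geometric mean of the estimation risk $r$ and the chain-rule rate $1/M$. Since $W_q$ does not depend on $\Delta$, we may also average the bound over targets and use (2).

**Corollary III.2.** Under Assumption III.1, every Markov chain $\Theta\to T\to Z^n$ satisfies
$$I(\Theta;Z_n|Z^M)\le\eta\,\big(I(\Theta;T)+5\big)/2.$$

On a finite alphabet, mixing with the uniform distribution replaces the linear growth in $\eta\Delta$ by logarithmic growth.

**Theorem III.3.** Let $|\mathcal Z|=k$, use the rule of Lemma III.1(b), and set $W_q^+=\frac12W_q+\frac1{2k}$. If $D(P'_T\|P_T)\le\Delta$ and $1\le\Delta\le\sqrt M$, then
$$\mathcal E(W_q^+|P'_T)\le\Big(\log\frac{\Delta^2k}{M^2}\Big)_++7.\tag{5}$$

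*Proof:* See Appendix C. ∎

*Remark III.1.* On a finite alphabet, $u$ can be replaced by the symmetrized empirical distribution $\hat u$ of $N$ source data sets of size $n$. Fix $\varepsilon>0$. Almost surely, for all large $N$, we have $\hat u\ge e^{-\varepsilon}P_{Z^n}$ and $\mathrm{TV}(\hat u,\hat u\mathsf S)\le\lambda$. The proof of (4) then applies with $\jmath+\varepsilon$ in place of $\jmath$. Hence Theorem III.1 holds with $\Delta+\varepsilon$, simultaneously for all targets.

## IV. Lower Bounds on the Price of Shift

In both constructions of this section, the information that the samples carry about the identity of the target arrives within a short range of sample sizes. The increments in (1) then concentrate in this range.

### A. General Task Families

For a task distribution $\Pi$, let $\imath_m=\log\frac{dP^m_{Z|T}}{d\Pi_{Z^m}}(Z^m)$ be the information density between $T\sim\Pi$ and $m$ of its samples.

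**Theorem IV.1.** Suppose that, for some $\Pi$, some $r\in(0,1]$ and some $V\ge1$ with $Mr\ge16\sqrt V$,
$$I(T;Z_{m+1}|Z^m)\ge r\quad\text{and}\quad\mathrm{Var}(\imath_m)\le V\qquad\text{for }M\le m\le2M.$$
Then, for all $\Delta\ge1$,
$$\mathcal R_0(M,\Delta)\ge c\,r\min\{1,\Delta/\sqrt V\}.$$

*Proof:* See Appendix D. ∎

When $V\asymp Mr$, this bound has order $\min\{r,\Delta\sqrt{r/M}\}$, the same form as in Theorem III.1.

### B. Finite Alphabets

A direct construction covers alphabets that are larger than the sample, and it allows target tasks. Define
$$\Lambda=\min\Big\{\Delta,\ \log\frac kM,\ \log\frac{\Delta^2k}{M^2}\Big\}.$$

**Theorem IV.2.** There are universal constants $c_0,\Lambda_0>0$ with the following property. Let $\mathcal T$ consist of all distributions on $k\ge2$ letters, and let $M\ge1$, $\Delta\ge1$ and $N'\le e^{c_0\min\{k,M\}}-1$. Then:

(a) $\mathcal R_{N'}(M,\Delta)\ge c\min\{1,\ k/M,\ \Delta\sqrt k/M\}$;

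(b) if $\Lambda\ge\Lambda_0$, then $\mathcal R_{N'}(M,\Delta)\ge\Lambda-7\log\Lambda$.

*Proof:* See Appendix E. ∎

*Remark IV.1.* All targets used in these two theorems satisfy $dP'_T/dP_T\le e^\Delta$. The results below therefore remain true if the KL constraint is replaced by this likelihood ratio bound, or by $\chi^2(P'_T\|P_T)\le e^\Delta-1$.

## V. Examples

### A. Tasks on a Finite Alphabet

**Theorem V.1.** In the setting of Theorem IV.2,
$$\mathcal R_{N'}(M,\Delta)\asymp\min\Big\{\Delta,\ \log\Big(1+\frac{\min\{k,\Delta\sqrt k\}}M\Big)\Big\}.\tag{6}$$
Moreover, $\Lambda-7\log\Lambda\le\mathcal R_{N'}(M,\Delta)\le\Lambda+7$ whenever $\Lambda\ge\Lambda_0$.

*Proof:* See Appendix F. ∎

Two thresholds follow. First, the price of a constant shift starts to vanish at $M\asymp\sqrt k$, long before the tasks can be learned from scratch. Second, for $M\ge k$, a shift of $\sqrt k$ nats already raises the price to the from-scratch rate $k/M$.

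The theorem extends to bounded losses. Here the price is defined as before, relative to the best $M$-shot learner for the target under the given loss.

**Corollary V.2.** In the setting of Theorem IV.2, let $y=\min\{k,\Delta\sqrt k\}/M$.

(a) For every loss with values in $[0,1]$, the price is at most $C\sqrt y$.

(b) Let $\mathcal Z=\mathcal X\times\{0,1\}$, and consider predicting the label from the input. The price is $\asymp\min\{1,y\}$ for the quadratic loss, and at least $c\min\{1,y\}$ for the 0–1 loss.

*Proof:* See Appendix F. ∎

In particular, the price for classification tends to zero if and only if $M/\min\{k,\Delta\sqrt k\}\to\infty$.

### B. Smooth Densities

Let $\mathcal T$ consist of the densities $p$ on $[0,1]^d$ with values in $[1/2,3/2]$ for which $p-1$ lies in the unit Hölder ball of order $s>0$. The minimax rate for learning one such task is $r_M=M^{-2s/(2s+d)}$.

**Theorem V.3.** For all $M\ge M_0(s,d)$ and $\Delta\ge1$, with constants depending only on $s$ and $d$,
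$$\mathcal R_0(M,\Delta)\asymp\min\Big\{M^{-\frac{2s}{2s+d}},\ \Delta\,M^{-\frac{4s+d}{4s+2d}}\Big\}.$$

*Proof:* See Appendix G. ∎

For a constant shift, the price is $o(M^{-1/2})$ in every fixed dimension and for every smoothness, but it never reaches the order $1/M$.

## VI. Conclusions

This paper determined the order of the minimax cost of meta-environment shift at a fixed number of shots, for finite alphabets and for smooth densities. Unlike the bound on the average over sample sizes, this cost depends on the complexity of the tasks.

Several questions remain. The characterizations require $\Delta\ge1$, and we give no rate in the number of source tasks. Attaining (6) uses $\Delta$ to choose among three learners. For the 0–1 loss, we have located the threshold but not the rate.

## Appendix A: Proofs of Lemmas III.1–III.3

*Lemma III.1(a).* Let $h=\lceil M/2\rceil$, and compute $\hat P$ from $Z^h$. If only the last $n-h$ entries are permuted, the likelihood ratio with respect to $P^n_{Z|\tau}$ is
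$$\frac1{n-h}\sum_{j>h}\frac{d\hat P}{dP_{Z|\tau}}(Z_j).$$
Given $Z^h$, the summands are i.i.d. with mean one and variance $\chi^2(\hat P\|P_{Z|\tau})$. The divergence is thus at most $r/(n-h)\le2r/M$. Permuting all entries cannot increase it.

*Lemma III.1(b).* We prove a slightly more general statement for later use. Let $p=P_{Z|\tau}$, let $H$ be a subset of its support, and let $\hat p_m$ be the empirical distribution of $Z^m$. Set
$$\Gamma_H=\frac1{n(n-1)}\sum_{i\ne j}\frac{\mathbb 1\{Z_i=Z_j\in H\}}{p(Z_i)}.$$
The law of $(Z^M,\tilde Z)$ has density $\hat p_M(z_n)/p(z_n)$ with respect to $p^n$. Averaging over permutations gives, for every symmetric $\phi$,
$$\mathbb E[\phi(Z^M,\tilde Z)\mathbb 1_H(\tilde Z)]=\mathbb E[\phi(Z^n)\Gamma_H].\tag{7}$$

The kernel of the U-statistic $\Gamma_H$ has conditional mean $\mathbb 1_H(z)$ given one argument $z$, and it has second moment $|H|$. Its Hoeffding decomposition is therefore
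$$\Gamma_H=2\hat p_n(H)-p(H)+\Xi_H,\qquad \mathbb E\,\Xi_H=0,\qquad \mathbb E\,\Xi_H^2\le\frac{|H|}{\binom n2}\le\frac{2|H|}{M^2}.\tag{8}$$
When $H$ is the whole support, (7) shows that $\Gamma_H=1+\Xi_H$ is the density of $p^n\mathsf S$ with respect to $p^n$. This proves the claim.

*Lemma III.2.* We first show that
$$q\ge u,\qquad q\mathsf S\le(1+\lambda)q,\qquad q(\mathcal Z^n)\le2.\tag{9}$$
Without the positive part, the series (3) telescopes to $u$, which gives the first inequality. The second follows from $\rho\,q\mathsf S=q-(u-\rho u\mathsf S)_+$. For the third, convexity and Assumption III.1 give $\mathrm{TV}(u,u\mathsf S)\le\min\{\eta/2,1\}\le\lambda$. Hence
$$q(\mathcal Z^n)\le\frac{1-\rho+\rho\,\mathrm{TV}(u,u\mathsf S)}{1-\rho}=1+\frac{\mathrm{TV}(u,u\mathsf S)}\lambda\le2.$$

Changing measure from $P'_T$ to $P_T$ gives
$$\mathbb E'[e^{f_n-\jmath}]\le\int e^{f_n}du\le\int e^{f_n}dq=1.$$
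Also $\mathbb E'[e^{-f_n}]\le q(\mathcal Z^n)\le2$. The same arguments apply to $f_M$, using the marginals. Finally, by the symmetry of $f_n$,
$$\mathbb E'[e^{\tilde\ell}]\le\iint e^{f_n(z^M,z)}A(dz|z^M)\,q_M(dz^M)=\int e^{f_n}\,d(q\mathsf S)\le1+\lambda.$$

*Lemma III.3.* Let $\bar f$ be $f$ clipped to $[0,\jmath_+]$. Since $x\log(1/x)\le1/e$, we have $\mathbb E'\jmath_-\le1/e$, and so $\mathbb E'\jmath_+\le\Delta+1/e$. Moreover, $\mathbb E[G_+|T]=\mathbb E[G_-|T]\le\sigma/2$. It follows that
$$|\mathbb E'[G\bar f]|\le\sigma(\Delta+1/e)/2.$$
For $x\ge0$ we have $x^2\le4e^{x-2}$. By (4),
$$\mathbb E'(f-\bar f)^2=\mathbb E'(f-\jmath_+)_+^2+\mathbb E'f_-^2\le12/e^2.$$
The Cauchy–Schwarz inequality and the bound $1/(2e)+\sqrt{12}/e<3/2$ complete the proof. ∎

## Appendix B: Proof of Theorem III.1

By (4), $f_n$ and $f_M$ are integrable. The chain rule then gives $\mathcal E(W_q|P'_T)=\mathbb E'\ell$. Applying Jensen's inequality to (4) yields
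$$\mathbb E'f_n\le\Delta,\qquad \mathbb E'f_M\ge-\log2,\qquad \mathbb E'\tilde\ell\le\log(1+\lambda)\le\eta.$$
The first two inequalities prove the bound $\Delta+\log2$.

Let $\Gamma$ be the density of $P^n_{Z|T}\mathsf S$ with respect to $P^n_{Z|T}$, evaluated at $Z^n$. Since $f_n$ is symmetric, $\mathbb E'f_n(Z^M,\tilde Z)=\mathbb E'[\Gamma f_n]$. Therefore
$$\mathbb E'\ell=\mathbb E'\tilde\ell+\mathbb E'[(1-\Gamma)f_n].$$
Given $T$, the variable $1-\Gamma$ has mean zero and second moment at most $\eta^2$. By Lemma III.3, the right-hand side is at most $\eta+\eta(\Delta+3)/2$. ∎

## Appendix C: Proof of Theorem III.3

Put $t=\max\{1,\Delta^2k/M^2\}$, $p=P_{Z|T}$ and $p'=P'_{Z_n|Z^M}$. The task-dependent set $H=\{z:p(z)>t/k\}$ has at most $k/t$ elements. Using $W_q^+\ge W_q/2$ on $H$ and $W_q^+\ge1/(2k)$ elsewhere, we obtain
$$\mathcal E(W_q^+|P'_T)\le\log2+\mathbb E'[\ell\,\mathbb 1_H(Z_n)]+\mathbb E'\big[\mathbb 1_{H^c}(Z_n)\log(kp'(Z_n))\big].\tag{10}$$
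Outside $H$ we have $kp\le t$. Also $\mathbb E'[p'(Z_n)/p(Z_n)]\le1$. Since $x_+\le e^{x-1}$, the last term of (10) is at most $\log t+1/e$.

For the middle term, exchangeability and the conditional independence of $Z_n$ and $Z^M$ given $T$ yield
$$\mathbb E'[\ell\,\mathbb 1_H(Z_n)]=\mathbb E'[\hat p_n(H)f_n]-\mathbb E'[p(H)f_M].$$
Similarly, (7) yields
$$\mathbb E'[\tilde\ell\,\mathbb 1_H(\tilde Z)]=\mathbb E'[\Gamma_Hf_n]-\mathbb E'[\hat p_M(H)f_M].$$
Subtracting and using (8), we get
$$\mathbb E'[\ell\,\mathbb 1_H(Z_n)]=\mathbb E'[\tilde\ell\,\mathbb 1_H(\tilde Z)]-\mathbb E'\big[(\hat p_n(H)-p(H)+\Xi_H)f_n\big]+\mathbb E'\big[(\hat p_M(H)-p(H))f_M\big].$$

By (4), the first term is at most $\mathbb E'\tilde\ell_+\le2/e$. Given $T$, each of $\hat p_n(H)-p(H)$ and $\hat p_M(H)-p(H)$ has mean zero and variance at most $1/(4M)$. Lemma III.3 thus bounds the other two terms together by
$$\frac{\Delta+3}2\Big(\frac1{\sqrt M}+\frac{\sqrt{2k/t}}M\Big)\le2+2\sqrt2,$$
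where we used $(\Delta+3)/2\le2\Delta$, $\Delta\le\sqrt M$ and the choice of $t$. The claim follows because $\log2+3/e+2+2\sqrt2<7$. ∎

## Appendix D: Proof of Theorem IV.1

*Step 1: information in a random code.* Draw a code $\mathcal C=(\tau_1,\dots,\tau_K)$ i.i.d. from $\Pi$. Choose an index uniformly, and sample $Z^m$ from the corresponding task. Let $F(K,m)$ be the mutual information between the index and $Z^m$ given $\mathcal C$. We claim that
$$-\log2\le F(K,m)-\mathbb E\min\{\imath_m,\log K\}\le1/e.\tag{11}$$

Let $g_i=(dP^m_{Z|\tau_i}/d\Pi_{Z^m})(Z^m)$ and $\bar g=K^{-1}\sum_ig_i$. By symmetry we may take the index to be 1, so that $F(K,m)=\mathbb E\log(g_1/\bar g)$ and $\log g_1$ is distributed as $\imath_m$. We have $\mathbb E[\bar g|\tau_1,Z^m]\le1+g_1/K$, and Jensen's inequality gives the lower bound.

For the upper bound, note that
$$\log(g_1/\bar g)\le\min\{\log g_1,\log K\}+(\log(1/\bar g))_+.$$
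With a uniform index, $Z^m$ has density $\bar g$ given $\mathcal C$. Hence $\mathbb E[1/\bar g]\le1$, and the last term has mean at most $1/e$.

*Step 2: a rapid increase.* Set
$$t=\max\{13,\lfloor\min\{\Delta,\sqrt V\}\rfloor\},\qquad\delta=t\log2,\qquad K'=\big\lceil e^{\mathbb E\imath_M+2\sqrt V}\big\rceil.$$
Then $9\le\delta\le10\sqrt V$. Take a code made of $2^t$ blocks of size $K'$, and let $\Theta\in\{0,1\}^t$ identify the block of the chosen index. By the chain rule,
$$I(\Theta;Z^m|\mathcal C)=F(2^tK',m)-F(K',m).$$
By (11), this is within $1.1$ of the mean of $\imath_m-\log K'$ clipped to $[0,\delta]$.

At $m=M$, Chebyshev's inequality shows that this mean is at most $\delta/4$. Now let $w=\lceil15\sqrt V/r\rceil$, so that $w\le16\sqrt V/r\le M$. We have
$$\mathbb E\imath_{M+w}\ge\mathbb E\imath_M+wr\ge\log K'+\delta+2\sqrt V.$$
At $m=M+w$, the mean is therefore at least $3\delta/4$. The mutual information rises by at least $\delta/2-2.2\ge\delta/4$ in $w$ steps. Thus, for some $m\ge M$,
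$$I(\Theta;Z_{m+1}|Z^m,\mathcal C)\ge\frac{\delta r}{64\sqrt V}.\tag{12}$$

*Step 3: reduction to $M$ samples.* Suppose first that $t\le\Delta$. Condition on $\mathcal C$ and on the first $m-M$ samples, and choose a realization for which (12) still holds. The remaining $M+1$ samples are still i.i.d. from $P_{Z|T}$ given $(\Theta,T)$. The variable $\Theta$ now selects one of at most $2^t\le e^\Delta$ task distributions.

Take these distributions as targets, and their uniform mixture as the source. Each likelihood ratio is at most $e^\Delta$. By (2), applied with the conditional law of $\Theta$, every learner has excess risk at least the right-hand side of (12) on some target. This is at least $cr\min\{1,\Delta/\sqrt V\}$.

If $t>\Delta$, then $t=13$. By the chain rule, some bit of $\Theta$, conditioned on the preceding bits, accounts for at least $1/13$ of (12). Condition on those bits as well, and repeat the argument with the resulting two targets. Since $\log 2<\Delta<13$, this gives the claim. ∎

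## Appendix E: Proof of Theorem IV.2

*The construction.* Fix integers $a\ge1$ and $b\ge2$, and let $\epsilon\in(0,1]$. A word $v\in\{1,\dots,b\}^a$ defines the following task. With probability $\epsilon$, it emits $(x,v_x)$ for a uniform position $x$. Otherwise it emits a blank. This uses $ab$ letters, and one more if $\epsilon<1$.

Let $J=\lfloor e^\Delta\rfloor$ and $K=JK'$, with $K'$ to be chosen. Draw $K$ independent uniform words. The source is uniform on their $K$ indices. The target is uniform on a uniformly random subset of $K'$ indices, so $dP'_T/dP_T\le J$.

Let $R$ be the number of distinct positions in $Z^M$, and let $E$ be the event that the test sample shows a new position. Then $\Pr(E|R)=\epsilon(1-R/a)$. Predicting the position or the blank contributes the same term to the optimal risk in every environment, so we count only the loss on the label. The optimal label loss vanishes outside $E$.

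On $E$, the source posterior is uniform on the indices consistent with $Z^M$. These are the true index and $\mathrm{Bin}(K-1,b^{-R})$ others. Averaged over the code, their labels at the new position are i.i.d. uniform. Let $h(i)$ be the expected entropy of the empirical distribution of $i+1$ uniform labels. The average optimal label losses for the source and the target are then
$$\mathbb E[\mathbb 1_Eh(B'+B'')]\qquad\text{and}\qquad\mathbb E[\mathbb 1_Eh(B')].$$
Here $B'\sim\mathrm{Bin}(K'-1,b^{-R})$, $B''\sim\mathrm{Bin}(K-K',b^{-R})$ and $E$ are independent given $R$. We have $h(0)=0$. Also, $h$ is nondecreasing, because entropy is concave and an empirical distribution is the average of its leave-one-out versions.

Reveal the indices of the $N'$ target tasks to the learner. The conditional law of the test index dominates $(1-N'/K')$ times the uniform law on all $K$ indices. As the loss is nonnegative, the learner's label loss is at least $(1-N'/K')$ times the optimal label loss for the source. The latter is at most $\epsilon\log b$. Averaging over codes and subsets gives
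$$\mathcal R_{N'}(M,\Delta)\ge\mathbb E\big[\mathbb 1_E\,\mathbb 1\{B'=0\}\,h(B'')\big]-\frac{N'}{K'}\,\epsilon\log b.\tag{13}$$

We will always have $\nu:=\epsilon M\le a/2$. In that case,
$$\tfrac34\nu\le\mathbb ER\le\nu,\qquad\mathrm{Var}\,R\le\nu,\qquad\mathrm{Var}\,R\le M^2/a\ \text{ if }\epsilon=1.\tag{14}$$
The bounds on the mean follow from $\mathbb ER=a(1-(1-\epsilon/a)^M)$. The variance bounds follow from the Efron–Stein inequality. Indeed, given all samples but one, $R$ is a constant plus a Bernoulli variable. Its parameter is at most $\epsilon$, and it is at least $1-M/a$ when $\epsilon=1$.

*Part (a).* Let $k\ge3$, and choose
$$b=2,\qquad a=\lfloor(k-1)/2\rfloor\ge k/4,\qquad\epsilon=\min\{1,a/(2M)\}.$$
By (14), $\mathrm{Var}\,R\le\sigma^2:=2\nu^2/a\le\nu$. Markov's and Chebyshev's inequalities show that, with probability at least $2/9$, both $R\le3a/4$ and $|R-\mathbb ER|\le3\sigma$ hold.

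Let $t=\lceil\log_2J\rceil\ge\Delta/2$. Cover the nonnegative integers within $3\sigma$ of $\mathbb ER$ by at most $1+6\sigma/t$ blocks of $t$ consecutive integers. For some integer $j\ge(\mathbb ER-3\sigma)_+$, we then have
$$\Pr\big(j\le R<j+t,\ R\le3a/4\big)\ge\frac2{9(1+6\sigma/t)}.$$

Take $K'=2^j$. For these values of $R$,
$$\Pr(E|R)\ge\epsilon/4,\qquad\Pr(B'=0|R)\ge1/e,\qquad\Pr(B''\ge1|R)\ge1-1/e.$$
The last inequality holds because $\mathbb E[B''|R]\ge(J-1)2^{1-t}\ge1$. Since $h(1)=\frac12\log2$, the first term of (13) is at least $c\epsilon/(1+\sigma/t)$. As $\epsilon/\sigma=\sqrt{a/2}/M$, this has the claimed order.

It remains to control the second term. We have $j\ge3\nu/4-3\sqrt\nu$ and $\nu\ge\min\{k,M\}/8$. If $c_0\le1/32$, then $N'\le e^{\nu/4}$, so $N'2^{-j}$ decays exponentially in $\nu$. The first term is at least $c\epsilon/(1+\sqrt\nu)$. Hence the second term is at most half the first once $\nu$ exceeds a universal constant. For smaller $\nu$, and for $k=2$, a sufficiently small $c_0$ forces $N'=0$.

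For $k=2$, take as targets the point masses on the two tasks $\mathrm{Bern}(\frac12\pm\frac1{4\sqrt M})$, and as source their uniform mixture. The KL divergence between the two laws of $Z^M$ is at most 1. By Le Cam's two-point method, the mean squared error of the predicted probability is at least $c/M$ for one of them. Pinsker's inequality gives the claim.

*Part (b).* If $\Delta>\max\{\Lambda,\sqrt M\}$, decrease $\Delta$ to this value. This leaves $\Lambda$ unchanged and cannot increase the price. We may thus assume that $1\le\Delta/\Lambda\le\sqrt M$. Choose
$$\epsilon=1,\qquad b=\lfloor e^\Lambda/\Lambda^6\rfloor,\qquad a=\lfloor k/b\rfloor\ge\tfrac12\Lambda^6\max\{M,M^2/\Delta^2\}.$$
By (14), $\mathrm{Var}(R\log b)\le2\Delta^2/\Lambda^4$. Therefore
$$|R-\mathbb ER|\log b\le\Delta/(2\Lambda)\tag{15}$$
holds with probability at least $1-8/\Lambda^2$.

Set $K'=\lfloor e^\xi\rfloor$, where $\xi=\mathbb ER\log b-\Delta/(2\Lambda)-\log\Lambda$. For large $\Lambda_0$, (14) gives $\xi\ge M\Lambda/4$. When (15) holds,
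$$\Pr(E^c|R)\le2\Lambda^{-6},\qquad\Pr(B'\ne0|R)\le K'b^{-R}\le1/\Lambda,$$
and
$$\mathbb E[B''|R]=(J-1)K'b^{-R}\ge e^{\Delta-2-\Delta/\Lambda}/\Lambda\ge e^{\Lambda-3}/\Lambda\ge b.$$

By symmetry among the labels and Jensen's inequality,
$$h(i)=\mathbb E\log\frac{1+i}{1+\mathrm{Bin}(i,1/b)}\ge\log b-\log\Big(1+\frac b{1+i}\Big).$$
A binomial variable $B$ satisfies $\mathbb E[1/(1+B)]\le1/\mathbb EB$. Another application of Jensen's inequality thus gives $\mathbb E[h(B'')|R]\ge\log(b/2)$ under (15).

The first term of (13) is consequently at least
$$(1-C/\Lambda)\log(b/2)\ge\Lambda-6\log\Lambda-C.$$
The second is at most $\Lambda e^{M+1-M\Lambda/4}\le1$. Taking $\Lambda_0$ large proves the claim. ∎

## Appendix F: Proofs of Theorem V.1 and Corollary V.2

*Theorem V.1.* Let $N_z$ count the occurrences of $z$ in $Z^M$, and consider the add-one estimator $\hat p(z)=(N_z+1)/(M+k)$. Since $\mathbb E[1/(N_z+1)]\le1/((M+1)p(z))$, every task $p$ satisfies the classical bound
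$$\mathbb E\,D(p\|\hat p)\le\log\mathbb E\sum_z\frac{p(z)^2}{\hat p(z)}\le\log\frac{M+k}{M+1}.$$
Thus $\mathcal R_0\le\log(1+k/M)$. For $\Delta>\sqrt M$, this is smaller than the right-hand side of (5).

Put $x=\Delta\sqrt k/M$. Together with Theorems III.1 and III.3, we obtain for all $\Delta\ge1$
$$\mathcal R_0\le\min\big\{\Delta+\log2,\ \log(1+k/M),\ 5x,\ 2(\log x)_++7\big\}.$$
Using the third term for $x\le1$ and the fourth for $x>1$ proves the upper bound in (6). The display also gives $\mathcal R_0\le\Lambda+7$ when $\Lambda\ge0$.

For the lower bound, let $\Phi$ denote the right-hand side of (6). If $\Phi$ exceeds a large universal constant, then $\Lambda\ge\Phi-\log2$, and Theorem IV.2(b) applies. Otherwise $\Phi\le C\min\{1,k/M,x\}$, and Theorem IV.2(a) applies.

*Corollary V.2.* Take a learner $W$ with $\mathcal E(W|P'_T)\le Cy$ for all admissible targets, and act optimally for the distribution that it predicts. If no optimal action exists, use an arbitrarily good one. For a loss in $[0,1]$, the excess risk is at most
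$$2\,\mathbb E'\,\mathrm{TV}\big(P'_{Z_n|Z^M},W(\cdot|Z^M)\big)\le\sqrt{2\mathcal E(W|P'_T)}.$$
For the quadratic loss, the chain rule and Pinsker's inequality for the conditional label distributions give the bound $\mathcal E(W|P'_T)/2$.

For the lower bounds, repeat the proof of Theorem IV.2(a), using a spare input with a fixed label as the blank. Replace the entropy of a label distribution $(\pi,1-\pi)$ by $\pi(1-\pi)$ or by $\min\{\pi,1-\pi\}$. Both functions are concave, vanish at $\pi\in\{0,1\}$ and are at most $\log 2$. They give $h(1)=1/8$ and $h(1)=1/4$, respectively. No other property of the loss was used. For $k=2$, the same two-point argument gives $c/M$ and $c/\sqrt M$. ∎

## Appendix G: Proof of Theorem V.3

*Upper bound.* From $m$ samples, densities in the Hölder ball can be estimated with expected squared $L^2$ error at most $Cm^{-2s/(2s+d)}$ (see, e.g., [20]). Project the estimate in $L^2$ onto the closed convex set of densities with values in $[1/2,3/2]$. This does not increase the error. Afterwards, both $D(p\|\hat p)$ and $\chi^2(\hat p\|p)$ are at most $2\|p-\hat p\|_2^2$.

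Using $\hat p$ as the learner gives $\mathcal R_0\le Cr_M$. Using it in Lemma III.1(a) and Theorem III.1 gives $\mathcal R_0\le C\Delta\sqrt{r_M/M}$.

*Lower bound.* Divide the cube into $L^d$ equal cells, where $L=\lceil M^{1/(2s+d)}\rceil$. Fix a nonzero smooth function $\psi$ with $|\psi|\le1$ that is supported in the open unit cube and changes sign under $z_1\mapsto1-z_1$. Let $\psi_i$ be its rescaled copy in cell $i$. Let $\Pi$ be uniform on the densities
$$p_v=1+\epsilon\sum_iv_i\psi_i,\qquad v\in\{\pm1\}^{L^d},\qquad\epsilon=c_1L^{-s}.$$
For a small enough $c_1$, these belong to $\mathcal T$. Note that $\epsilon^2\asymp r_M$ and $M\epsilon^2\asymp L^d$.

Reflecting one cell flips one sign and preserves $\Pi_{Z^m}$. The law of $\imath_m$ given $v$ therefore does not depend on $v$. Changing one sample changes $\imath_m$ by at most $2\log\frac{1+\epsilon}{1-\epsilon}\le C\epsilon$. The Efron–Stein inequality now gives $\mathrm{Var}(\imath_m)\le CM\epsilon^2$ for $m\le2M$.

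Flipping one sign changes the law of $2M$ samples by a KL divergence of at most $CM\epsilon^2/L^d\le C$. By the two-point bound, $\mathbb E\,\mathrm{Var}(v_i|Z^m)\ge c$ for $m\le2M$. Since all densities are at most $3/2$,
$$I(T;Z_{m+1}|Z^m)\ge c\,\mathbb E\big\|p_v-\mathbb E[p_v|Z^m]\big\|_2^2\ge c\epsilon^2.$$

Theorem IV.1 thus applies with $r\asymp r_M$ and $V\asymp Mr_M$. Its conditions $V\ge1$ and $Mr\ge16\sqrt V$ hold for large $M$, because $Mr_M\to\infty$. It gives $\mathcal R_0\ge c\min\{r_M,\Delta\sqrt{r_M/M}\}$. ∎
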